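\documentclass[11pt]{article}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\floatname{algorithm}{Procedure}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Learning Left-to-Right Hidden Markov Models, and a Complexity Trichotomy for Transition Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hidden Markov models (HMMs) with time-varying parameters can be learned in polynomial time if they have two states, or if all their matrices are well conditioned. In general they are as hard to learn as parity with noise. In this paper, we ask which graphs of allowed transitions make learning easy when nothing else is assumed about the parameters. For a fixed number of states and a fixed alphabet, the answer is governed by the size $\s b$ of the largest strongly connected component of the graph. If $\s b\le2$, we give a proper learning algorithm that runs in polynomial time. This covers all left-to-right HMMs, for which no such algorithm was known. If $\s b=3$, the same algorithm runs in quasi-polynomial time. If every state has a self-loop, then two components of size three force $T^{\Omega(\log T)}$ statistical query complexity for sequences of length $T$, and any component of size at least four forces $2^{\Omega(T)}$. The upper bounds rest on an inequality, free of condition numbers, that bounds the total variation distance between two models by the distance between their marginals on a few positions.
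\end{abstract}

\section{Introduction}

Hidden Markov models describe a sequence of observations through an unobserved state that changes over time. A practitioner usually begins by choosing which transitions are allowed. A standard choice is the \emph{left-to-right} model, in which the chain never returns to a state it has left. Such models are used in speech recognition \cite{Rabiner} and in change-point analysis \cite{Chib}.

The theory of learning HMMs is mostly organized around numerical conditions instead. In the framework of \cite{Kearns94}, the learner receives independent sequences of length $T$ and must output a distribution close to the true one. As in \cite{CGG,MR}, the parameters may differ at every position, so there are $\Theta(T)$ of them even when the number of states is constant. Cryan, Goldberg and Goldberg \cite{CGG} learned all two-state models in polynomial time, and conjectured that their technique extends to more states. Mossel and Roch \cite{MR} observed that four states suffice to encode parity with noise, and gave a polynomial-time algorithm for models whose determinants and state probabilities are at least inverse polynomial. They suggested that hardness comes from matrices that are singular but have rank greater than one.

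This leaves open which singular models can be learned. The question is unresolved even for left-to-right HMMs, where every transition and emission matrix may be of exactly that kind. Our aim is therefore \emph{to determine how the transition graph alone controls the complexity of learning an HMM}.

\medskip\noindent\textbf{Main Contributions.} Let $\s b$ be the size of the largest strongly connected component of the transition graph, and fix the number of states and the alphabet. Our first contribution is an algorithm that outputs an HMM on the same graph within total variation distance $\eps$ of the truth. Its running time is polynomial in $T/\eps$ when $\s b\le2$, and quasi-polynomial when $\s b=3$. It needs no rank, separation, mixing or minimum-probability condition.

Our second contribution shows that both thresholds are in the right place for statistical query (SQ) algorithms, a class that contains ours. Suppose every state has a self-loop. Then two components of size three rule out polynomial complexity, and any component of size at least four forces exponential complexity. In particular, a graph with all self-loops admits a quasi-polynomial SQ learner if and only if $\s b\le3$.

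\medskip\noindent\textbf{Related Work.} The closest results are \cite{CGG,MR} and those on mixtures of $K$ product distributions, which are the HMMs whose graph has only self-loops. Such mixtures were learned for $K=2$ in \cite{FM,CGG}, in time $(T/\eps)^{O(K^3)}$ in \cite{FOS}, and in time $O_K((T/\eps)^{O(K^2)})$ in \cite{CM}. Chen and Moitra \cite{CM} also proved that such a mixture is robustly determined by its moments of order $2K$. Our main inequality is a statement of this type for a state that moves. We enlarge the class of models and do not improve these exponents. Other guarantees for HMMs use rank or conditioning assumptions \cite{HKZ,SKLV}, or let the learner query conditional distributions \cite{MKKZ,LM}.

Several of our tools have precedents. Spanning the coefficients of a matrix product by those of small support is known as rank concentration in polynomial identity testing \cite{ASS,AGKS}. The statements there are exact, whereas we need $\ell_1$ bounds with controlled constants. Exterior products were used to study the forgetting of filters in \cite{AZ}. Our dynamic program is in the spirit of those for matrix product states \cite{AAI,SC}. The four-state parity construction is from \cite{Kearns94,MR}, and we show that it fits in every sufficiently large component. The SQ argument for parities is that of \cite{Kearns98,Blum}.

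\section{Model and Learning Problem}\label{sec:model}

\noindent\textbf{Hidden Markov Model.} There are $K$ hidden states and an alphabet $\Sigma$ of size $q\ge2$. The state at position $1$ has law $\pi$, a row vector. At position $t\in[T]$, state $i$ emits the symbol $a$ with probability $D_t(a)_{ii}$ and then moves according to a stochastic matrix $A_t$. Here the $D_t(a)$ are nonnegative diagonal matrices with $\sum_aD_t(a)=\Id$, and we set $A_T=\Id$. The observed sequence has law
\begin{align*}
P(x)=\pi D_1(x_1)A_1D_2(x_2)A_2\cdots D_T(x_T)A_T\mathbf 1,\qquad x\in\Sigma^T.
\end{align*}
We write $P_S$ for its marginal on $S\subseteq[T]$.

\medskip\noindent\textbf{Transition Graph.} Let $G$ be a directed graph on $[K]$, with self-loops allowed, in which every vertex has an outgoing edge. The model is an \emph{HMM on $G$} if, for every $t<T$, $A_t(i,j)>0$ only when $(i,j)$ is an edge. A \emph{component} always means a strongly connected component, and $\s b=\s b(G)$ is the largest size of one.

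\medskip\noindent\textbf{Learning Problem.} The learner is given $G$, parameters $\eps,\delta\in(0,1)$, and independent samples from an unknown HMM $P$ on $G$. With probability at least $1-\delta$, it must output a distribution $Q$ with $\frac12\|P-Q\|_1\le\eps$. It is \emph{proper} if $Q$ is given as an HMM on $G$. An \emph{SQ learner} with tolerance $\tau$ sees no samples. Instead it chooses functions $\phi:\Sigma^T\to[-1,1]$ and receives $\mathbb E_P\phi$ up to an additive error $\tau$.

\section{Algorithm and Theoretical Guarantees}\label{sec:main}

We first describe the algorithm \textsc{Match} informally. Its pseudocode is Procedure~\ref{alg}. It takes an integer $d\ge1$ and a number $\Lambda\ge1$, which are set in Theorem~\ref{thm:1}.

\paragraph{Patterns.} A \emph{pattern} $p$ assigns symbols to a set of $|p|\le d$ positions, and $P(p)$ is the probability that a sample agrees with it. There are at most $\s B\triangleq(qT+1)^d$ patterns. The algorithm computes empirical frequencies $\hat P(p)$ and approximately minimizes
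\begin{align*}
\Phi(Q)\triangleq\sum_p\big(Q(p)-\hat P(p)\big)^2
\end{align*}
over HMMs on $G$.

\paragraph{Prefixes and signatures.} A \emph{prefix} of length $t$ is a choice $h=(\pi,D_1,A_1,\ldots,D_t,A_t)$. For a pattern $p$ inside $[t]$, let $\alpha_h(p)$ be the row vector whose $i$th entry is the probability that $h$ agrees with $p$ and ends in state $i$. The \emph{signature} of $h$ consists of
\begin{align*}
\Gamma_k(h)\triangleq\sum_{|p|\le k}\alpha_h(p)^\top\alpha_h(p),\qquad
\Psi_{p'}(h)\triangleq\sum_{|p|\le d-|p'|}\hat P(pp')\,\alpha_h(p),
\end{align*}
for $0\le k\le d$ and all patterns $p'$ inside $\{t+1,\ldots,T\}$. Both sums run over patterns inside $[t]$.

\paragraph{Pruning.} The objective depends on a prefix only through its signature. The algorithm therefore extends prefixes one position at a time, and discards a prefix whenever it has already kept one with nearly the same signature.

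\begin{algorithm}[t]
\caption{\textsc{Match}$(d,\Lambda,\eps,\delta)$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\rho=\eps/(2\Lambda\s B)$, $\gamma=\rho^2/(4K^2\s BT)$, $\xi=\gamma/(4\s B)$ and $\s R=\lceil T(K+q)/\xi\rceil$.
\STATE Compute $\hat P(p)$ for every pattern $p$ from $\lceil\xi^{-2}\ln(2\s B/\delta)\rceil$ samples.
\STATE Let $\calL_0$ be the list of initial laws whose entries are multiples of $1/\s R$.
\FOR{$t=1,\ldots,T$}
\STATE Extend each prefix in $\calL_{t-1}$ by every allowed $(D_t,A_t)$ whose entries are multiples of $1/\s R$.
\STATE Greedily choose a maximal set $\calL_t$ of these extensions such that any two signatures differ by more than $\gamma$ in some entry.
\ENDFOR
\STATE Return the HMM in $\calL_T$ that minimizes $\Phi$.
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Performance guarantee.} Our only assumption is on $\s b$. The following examples show what it allows.

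\begin{example}
The models with $\s b=1$ are exactly the left-to-right HMMs, up to the order of the states. They include mixtures of product distributions. They also include every HMM with $k$ states whose hidden path changes state at most $V$ times almost surely: appending the number of changes to the state gives a left-to-right model with $k(V+1)$ states.
\end{example}

\begin{example}
A mixture of two-state HMMs has $\s b\le2$. So does a process that runs one two-state HMM and, at a random and state-dependent time, hands over to another, never returning to an earlier one.
\end{example}

\begin{theorem}\label{thm:1}
Let $P$ be any HMM on $G$. In each of the following cases, with probability at least $1-\delta$, \textsc{Match} returns an HMM $Q$ on $G$ with $\frac12\|P-Q\|_1\le\eps$.
\begin{enumerate}
\item If $\s b\le2$, take $d=6K$ and $\Lambda=(18qT^3)^{2K}$. The number of samples is $(qT)^{O(K)}\eps^{-4}\log(2/\delta)$, and the running time is $(qT/\eps)^{O(K^4+K^2q)}\,\mathrm{polylog}(2/\delta)$.
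\item If $\s b=3$, put $L=\lceil\log_2(2qT/\eps)\rceil$ and take $d=L^c$ and $\Lambda=2^{L^c}$. The number of samples and the running time are at most $2^{qL^{c'}}\mathrm{polylog}(2/\delta)$. The integers $c,c'$ depend only on $K$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:2}
Suppose that every vertex of $G$ has a self-loop. Consider an SQ learner for HMMs on $G$, proper or not, that makes $\s Q$ queries of tolerance $\tau$ and succeeds with probability at least $2/3$. For large $T$, the following hold with constants depending only on $K$.
\begin{enumerate}
\item If $G$ has two components of size three and $\eps=1/T$, then $\s Q/\tau^2\ge T^{\Omega(\log T)}$.
\item If $\s b\ge4$ and $\eps=1/10$, then $\s Q/\tau^2\ge2^{\Omega(T)}$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:A} and~\ref{app:B}. Since \textsc{Match} uses its samples only to estimate pattern probabilities, it is an SQ learner. Thus, for fixed $K\ge6$ and $q$, the worst-case SQ complexity over graphs with a given $\s b$ is polynomial for $\s b\le2$, superpolynomial but quasi-polynomial for $\s b=3$, and exponential for $\s b\ge4$. The hard instances in the last case are noisy parities, so the cryptographic hardness of \cite{Kearns94,MR} also applies to every graph in that part of Theorem~\ref{thm:2}.

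The first part of Theorem~\ref{thm:1} comes from the following inequality, which holds for any two $K$-state HMMs with $\s b\le2$:
\begin{align}
\|P-Q\|_1\le(18qT^3)^{2K}\max_{|S|\le6K}\|P_S-Q_S\|_1.\label{eq:main}
\end{align}

We close with the main difficulties in the proof. Probability mass flows from one component into the next, so each component must be analyzed with arbitrary signed vectors at both ends. For two states, a telescoping argument from both ends removes all cancellation. For three states, Theorem~\ref{thm:2} shows that no inequality like \eqref{eq:main} can hold. We look instead at two independent copies of the hidden chain. While they rarely collide, four positions suffice. Once they have had many chances to collide, the component forgets its starting state, even given the observations. This second fact is special to three states. Finally, the error made in one component is multiplied by the constant $\Lambda$ of another. We therefore first shorten the intervals by a step whose constant does not depend on its error, and then recurse.

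\section{Conclusion and Outlook}

We showed that the size of the largest strongly connected component separates polynomial, quasi-polynomial and exponential complexity for learning HMMs without numerical assumptions. In particular, left-to-right HMMs with a fixed number of states and a fixed alphabet are properly learnable in polynomial time.

Our results leave three gaps. For $\s b=3$, the power of the logarithm in the upper bound grows with $K$ and does not match the lower bound. For graphs with $\s b=3$ and exactly one component of that size, we prove only the upper bound. Finally, the lower bounds use self-loops, and some such assumption is necessary: a long directed cycle without self-loops generates only mixtures of product distributions. It would be interesting to classify graphs with missing self-loops, and to extend the classification to Markov models on trees.

\begin{appendices}

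\section{Proof of Theorem~\ref{thm:1}}\label{app:A}

We begin with notation and two general lemmas. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

A \emph{system} is a sequence $(D_t,A_t)_{t\in[T]}$ as in Section~\ref{sec:model}, except that the $A_t$ are arbitrary substochastic matrices. Row vectors carry the $\ell_1$ norm and column vectors the $\ell_\infty$ norm. For an interval $J=(s,t]=\{s+1,\ldots,t\}$ and $x\in\Sigma^J$, let
\begin{align*}
M_J(x)\triangleq D_{s+1}(x_{s+1})A_{s+1}\cdots D_t(x_t)A_t,\qquad A_J\triangleq A_{s+1}\cdots A_t=\sum_xM_J(x).
\end{align*}
Empty products are the identity. For a row vector $u$, a column vector $w$ and a set $S$ of positions, define
\begin{align*}
N_{J,S}(u,w)\triangleq\sum_{y\in\Sigma^{S\cap J}}\Big|\sum_{x:\,x_{S\cap J}=y}uM_J(x)w\Big|,\qquad N_J\triangleq N_{J,J}.
\end{align*}
We will often use that $\sum_x\|uM_J(x)\|\le\|u\|$. The quantity $N_{J,S}(u,w)$ is a seminorm in each argument, is nondecreasing in $S$, and is at most $\|u\|\|w\|$.

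Let $\calS$ be a nonempty family of sets of positions, $\Lambda\ge1$ and $\theta\ge0$. The system is \emph{$(\calS,\Lambda,\theta)$-local} on an interval $I$ if, for every subinterval $J\subseteq I$ and all $u,w$,
\begin{align}
N_J(u,w)\le\Lambda\max_{S\in\calS}N_{J,S}(u,w)+\theta\|u\|\|w\|.\label{eq:local}
\end{align}
We write $d$ in place of $\calS$ for the family of sets of size at most $d$.

\begin{lemma}[Replacement]\label{lem:replace}
Suppose a $K$-state system is $(d,\Lambda,\theta)$-local on $J$, and $J\subseteq S\subseteq I$ for an interval $I$. Then
\begin{align*}
N_{I,S}(u,w)\le\Lambda(T+1)^d\max_{R\subseteq J,\,|R|\le d}N_{I,(S\setminus J)\cup R}(u,w)+K\theta\|u\|\|w\|.
\end{align*}
\end{lemma}
\begin{proof}
Fix the symbols $y$ at the positions of $S$ to the left of $J$ and the symbols $y'$ at those to its right, and sum out the positions of $I\setminus S$. This gives vectors $u_y,w_{y'}$ with $N_{I,S}(u,w)=\sum_{y,y'}N_J(u_y,w_{y'})$. We have $\sum_y\|u_y\|\le\|u\|$ and, coordinate by coordinate, $\sum_{y'}\|w_{y'}\|\le K\|w\|$. Apply \eqref{eq:local} to each term, and bound the maximum by the sum over the at most $(T+1)^d$ sets $R$.
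\end{proof}

\begin{lemma}[Cascade]\label{lem:cascade}
Suppose $A_t=\left(\begin{smallmatrix}A_t'&*\\0&A_t''\end{smallmatrix}\right)$ for all $t$, where the first block has at most three states. Suppose the two diagonal systems are $(\calS',\Lambda',\theta')$-local and $(\calS'',\Lambda'',\theta'')$-local on $I$. Then the whole system is $(\calS,\Lambda,\theta)$-local on $I$, with
\begin{align*}
\calS=\{S'\cup\{t\}\cup S'':S'\in\calS',\,t\in[T],\,S''\in\calS''\},\quad\Lambda=6qT\Lambda'\Lambda'',\quad\frac\theta\Lambda=\frac{\theta'}{\Lambda'}+\frac{\theta''}{\Lambda''}.
\end{align*}
\end{lemma}
\begin{proof}
Relabel the positions so that $J=(0,n]$. Let $\|u\|=\|w\|=1$ and $\eta=\max_{S\in\calS}N_{J,S}(u,w)$. A prime denotes the first block of a vector or matrix.

For a function $F$ on $\Sigma^t$, put $v(F)=\sum_xF(x)uM_{(0,t]}(x)$. By triangularity, $v'(F)=\sum_xF(x)u'M'_{(0,t]}(x)$. Let $\calF_t$ be the convex hull of the functions $\Sigma^t\to[-1,1]$ that depend only on the positions in a single member of $\calS'$. Consider the symmetric compact convex set
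\begin{align*}
\mathcal C_t=\Lambda'v'(\calF_t)+\{z:\|z\|\le\theta'\}.
\end{align*}
The maximum of $zw'$ over $z\in v'(\calF_t)$ is $\max_{S\in\calS'}N'_{(0,t],S}(u',w')$. So locality of the first block gives $\sum_x|\varphi(u'M'_{(0,t]}(x))|\le\max_{\mathcal C_t}\varphi$ for every linear functional $\varphi$. In particular, all the vectors $u'M'_{(0,t]}(x)$ lie in the span of $\mathcal C_t$.

Choose from $\mathcal C_t$ a basis of that span with maximal volume. By Cramer's rule, its coordinate functionals $\varphi_i$ are bounded by $1$ on $\mathcal C_t$, and there are at most three of them. Put $\lambda_x=\sum_i|\varphi_i(u'M'_{(0,t]}(x))|$. Expanding in the basis gives functions $F_x$, for $x\in\Sigma^t$, with
\begin{align}
\sum_{x\in\Sigma^t}\lambda_x\le3,\qquad F_x\in\lambda_x\Lambda'\calF_t,\qquad\|v'(F_x)-u'M'_{(0,t]}(x)\|\le\lambda_x\theta'.\label{eq:rep}
\end{align}
For the empty string we take $F_\emptyset=1$ and $\lambda_\emptyset=1$.

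For $x\in\Sigma^{t-1}$ and $a\in\Sigma$, define $r_{xa}=v(F_x)D_t(a)A_t-v(F_{xa})$. Telescoping gives
\begin{align}
uM_J(x)=v(F_x)+\sum_{t=1}^nr_{x_1\cdots x_t}M_{(t,n]}(x_{t+1}\cdots x_n),\qquad x\in\Sigma^n.\label{eq:tele}
\end{align}
By \eqref{eq:rep}, $\sum_{x\in\Sigma^n}|v(F_x)w|\le3\Lambda'\eta$. Also by \eqref{eq:rep}, for each $t$ and with sums over $y\in\Sigma^t$,
\begin{align*}
\sum_y\|r_y'\|\le6\theta',\qquad\sum_y\|r_y\|\le6\Lambda',\qquad\sum_y\max_{S\in\calS''}N_{(t,n],S}(r_y,w)\le3(q+1)\Lambda'\eta.
\end{align*}
For the last bound, note that weighting by a $[-1,1]$-valued function of the positions in $S'\cup\{t\}$ up to $t$ gives a quantity at most $N_{J,S'\cup\{t\}\cup S}(u,w)\le\eta$.

A vector supported on the second block stays there. Hence locality of that block gives, for every $r$,
\begin{align*}
N_{(t,n]}(r,w)\le\|r'\|+\Lambda''\Big(\max_{S\in\calS''}N_{(t,n],S}(r,w)+\|r'\|\Big)+\theta''\|r\|.
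\end{align*}
Inserting these bounds into \eqref{eq:tele},
\begin{align*}
N_J(u,w)\le3\Lambda'\eta+n\big(3(q+1)\Lambda'\Lambda''\eta+12\theta'\Lambda''+6\theta''\Lambda'\big)\le\Lambda\eta+\theta.&\qedhere
\end{align*}
\end{proof}

In a topological order of the components, every $A_t$ is block upper triangular. We therefore study one block at a time.

\subsection{Blocks With At Most Two States}\label{sec:two}

We first derive a bound valid for every system. Let $J=(0,n]$, and put $u_s=uA_{(0,s-1]}$ and $w_t=A_{(t-1,n]}w$. Let $k_s$ and $l_t$ be coordinates of largest absolute value in $u_s$ and $w_t$. Define the probability vectors $c_s(a)=D_s(a)_{k_sk_s}$ and $\bar c_t(a)=D_t(a)_{l_tl_t}$ on $\Sigma$, and let
\begin{align*}
u_{s,a}\triangleq u_s\big(D_s(a)-c_s(a)\Id\big),\qquad w_{t,a}\triangleq\big(D_t(a)-\bar c_t(a)\Id\big)w_t.
\end{align*}
Then $u_{s,a}$ vanishes at $k_s$ and $\|u_{s,a}\|\le\|u_s\|$. Likewise $w_{t,a}$ vanishes at $l_t$ and $\|w_{t,a}\|\le\|w_t\|$.

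Replacing $D_s(x_s)$ by $c_s(x_s)\Id$ one position at a time from the left gives
\begin{align*}
uM_J(x)=\prod_{r\le n}c_r(x_r)\,uA_J+\sum_{s=1}^n\prod_{r<s}c_r(x_r)\,u_{s,x_s}A_sM_{(s,n]}(x_{s+1}\cdots x_n).
\end{align*}
Expand each $M_{(s,n]}(\cdot)w$ in the same way from the right, using $\bar c_t$. Taking absolute values and summing over $x$, we obtain
\begin{align}
N_J(u,w)\le|uA_Jw|+\sum_{s,a}|u_{s,a}w_s|+\sum_{s<t}\sum_{a,a'}N_{(s,t-1]}(u_{s,a}A_s,w_{t,a'}).\label{eq:ends}
\end{align}
The first two terms together are at most $(1+2n)\max_{|S|\le1}N_{J,S}(u,w)$.

\begin{lemma}\label{lem:two}
Every system with at most two states is $(2,3T^2,0)$-local on $[T]$.
\end{lemma}
\begin{proof}
Each of $u_{s,a}$ and $w_{t,a'}$ has at most one nonzero entry. Since all matrices are nonnegative, $u_{s,a}A_sM_{(s,t-1]}(x)w_{t,a'}$ does not change sign with $x$. The corresponding term of \eqref{eq:ends} therefore equals $|u_{s,a}A_{(s-1,t-1]}w_{t,a'}|$. Its sum over $a,a'$ is at most $4N_{J,\{s,t\}}(u,w)$. Finally, $1+2n+2n(n-1)\le3T^2$.
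\end{proof}

\subsection{Three States With Few Collisions}

Consider a three-state system and an interval $J$. Start two independent copies of the hidden chain at distinct states $i,j$, and run them through the matrices $A_t$, $t\in J$. A copy is killed with the probability missing from its row. Let $\nu_{ij}(J)$ be the probability that both copies survive and occupy distinct states after every step. Put $\nu(J)=\max_{i\ne j}\nu_{ij}(J)$.

By the Markov property, $\nu(J\cup J')\le\nu(J)\nu(J')$ for adjacent intervals. Since $\nu\le1$, passing to a subinterval cannot decrease $\nu$. We call $J$ \emph{$L$-short} if $\nu(J)\ge2^{-L}$. The next lemma is proved in Section~\ref{sec:plane}.

\begin{lemma}[Two Planes]\label{lem:plane}
Consider a three-state system with $\nu(J)\ge0.99$. Let $V$ and $W$ be two-dimensional spaces of row and column vectors. Suppose $N_{J,R}(v,w)\le\zeta\|v\|\|w\|$ for all $v\in V$, $w\in W$ and $|R|\le2$. Then $N_J(v,w)\le CT^3\zeta\|v\|\|w\|$ for all $v\in V$ and $w\in W$.
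\end{lemma}

\begin{lemma}\label{lem:short}
For every integer $L\ge1$, a three-state system is $(CL,(qT)^{CL},0)$-local on each $L$-short interval.
\end{lemma}
\begin{proof}
First suppose that $\nu(J)\ge0.99$, and let $\eta=\max_{|S|\le4}N_{J,S}(u,w)$. Fix a term of the last sum in \eqref{eq:ends} with $u_{s,a}\ne0$ and $w_{t,a'}\ne0$. Let $V=\mathrm{span}(u_s,u_{s,a})$ and $W=\mathrm{span}(w_t,w_{t,a'})$.

If $v=yu_s+zu_{s,a}$, then coordinate $k_s$ shows that $|y|\|u_s\|\le3\|v\|$. Hence $|y|,|z|\le4\|v\|/\|u_{s,a}\|$. The analogous bound holds in $W$, and both spaces are planes.

For $v\in\{u_s,u_{s,a}\}$, $\bar w\in\{w_t,w_{t,a'}\}$ and $|R|\le2$, we have
\begin{align*}
N_{(s,t-1],R}(vA_s,\bar w)\le N_{J,R\cup\{s,t\}}(u,w)\le\eta,
\end{align*}
because the symbols at $s$ and $t$ are weighted by functions bounded by $1$. Apply Lemma~\ref{lem:plane} on $(s-1,t-1]$, with each $D_s(\cdot)$ replaced by $\Id/q$ and with $\zeta=C\eta/(\|u_{s,a}\|\|w_{t,a'}\|)$. It bounds the chosen term by $CT^3\eta$. By \eqref{eq:ends}, the system is $(4,Cq^2T^5,0)$-local on every interval with $\nu\ge0.99$.

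Now let $J$ be $L$-short. Going from the left, cut it into maximal intervals with $\nu\ge0.99$, possibly empty, each followed by one extra position unless $J$ has ended. An interval together with its extra position has $\nu<0.99$. Since $0.99^{69}<1/2$, there are at most $70L$ pieces. Keep the extra positions, and apply Lemma~\ref{lem:replace} to each of the intervals.
\end{proof}

\subsection{Three States With Many Collisions}

Let $\|\cdot\|_{\s e}$ denote the sum of the absolute entries of a matrix.

\begin{lemma}[Forgetting]\label{lem:forget}
For a three-state system and an interval $J$, there are nonnegative matrices $Y(x)$ of rank at most one with $\sum_x\|M_J(x)-Y(x)\|_{\s e}\le6\sqrt{\nu(J)}$.
\end{lemma}
\begin{proof}
We claim that for all weights $\mu_{12},\mu_{13},\mu_{23}\ge0$, the function $\psi(z)=(\sum_{k<l}\mu_{kl}z_kz_l)^{1/2}$ is superadditive on $\mathbb R_{\ge0}^3$. By continuity, assume the weights are positive. Three positive weights can be written as $\mu_{kl}=\lambda_k\lambda_l$, so after rescaling the coordinates we may take them equal to $1$. Then $2\psi(z)^2=\|z\|_1^2-\|z\|_2^2$, and
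\begin{align*}
\psi(z+z')^2-\psi(z)^2-\psi(z')^2\ge\|z\|_1\|z'\|_1-\|z\|_2\|z'\|_2\ge2\psi(z)\psi(z').
\end{align*}
The last step is Acz\'el's inequality $(aa'-bb')^2\ge(a^2-b^2)(a'^2-b'^2)$. This proves the claim.

Fix $i\ne j$. For a string $y$ of length at most $|J|$, let $h_{ij}(y)$ be the probability that the event defining $\nu_{ij}(J)$ occurs and the outputs of both copies begin with $y$. Let $t\in J$ be the position following $y$. Split $h_{ij}(y)=\sum_{k<l}\mu_{kl}$ according to the unordered pair of states occupied at $t$. Then $h_{ij}(ya)=\sum_{k<l}\mu_{kl}D_t(a)_{kk}D_t(a)_{ll}$. The claim gives $\sum_a\sqrt{h_{ij}(ya)}\le\sqrt{h_{ij}(y)}$, and by induction
\begin{align}
\sum_{x\in\Sigma^J}\sqrt{h_{ij}(x)}\le\sqrt{\nu_{ij}(J)}.\label{eq:coll}
\end{align}

Every $2\times2$ minor of $M=M_J(x)$ in rows $i,j$ has absolute value at most $h_{ij}(x)$. To see this, expand it by the Cauchy--Binet formula and bound each determinant by the corresponding permanent.

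If $M=0$, take $Y(x)=0$. Otherwise let $M_{kl}$ be a largest entry, and set $Y(x)_{ij}=M_{il}M_{kj}/M_{kl}$. The difference $M_{ij}-Y(x)_{ij}$ vanishes if $i=k$ or $j=l$. In the other cases its absolute value is at most $h_{ik}(x)/M_{kl}$, and also at most $M_{kl}$. It is therefore at most $\sqrt{h_{ik}(x)}$. Thus $\|M-Y(x)\|_{\s e}\le2\sum_{i<j}\sqrt{h_{ij}(x)}$, and \eqref{eq:coll} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:window}
For every $L\ge1$, a three-state system is $(\calS,1,C2^{-L/2})$-local on $[T]$, where $\calS$ consists of the unions of at most two $L$-short intervals and at most two positions.
\end{lemma}
\begin{proof}
If $J$ is $L$-short, then $J\in\calS$. Otherwise let $J_1$ and $J_3$ be the shortest prefix and suffix of $J$ that are not $L$-short. Then $J_1\cup J_3\in\calS$, and we are done if this set is all of $J$.

In the remaining case, let $J_2$ be the interval between them. Replace $M_{J_1}$ and $M_{J_3}$ by the approximations of Lemma~\ref{lem:forget}. This changes the function $x\mapsto uM_J(x)w$ by at most $C2^{-L/2}\|u\|\|w\|$ in $\ell_1$. Each approximation is a nonnegative column times a nonnegative row. So, for fixed $x_{J_1}$ and $x_{J_3}$, the new function does not change sign with $x_{J_2}$. Summing out $x_{J_2}$ therefore preserves its $\ell_1$ norm, and \eqref{eq:local} follows.
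\end{proof}

\subsection{Combining the Blocks}

Suppose there are $m$ diagonal blocks, each of size at most three, and the $i$th is $(\calS_i,\Lambda_i,\theta_i)$-local on $I$. Repeated use of Lemma~\ref{lem:cascade} shows that the system is $(\calS,\Lambda,\theta)$-local on $I$ with
\begin{align}
\Lambda=(6qT)^{m-1}\prod_i\Lambda_i,\qquad\theta\le\Lambda\sum_i\theta_i.\label{eq:many}
\end{align}
Here a member of $\calS$ is a union of one member of each $\calS_i$ and at most $m-1$ positions.

If all blocks have size at most two, Lemma~\ref{lem:two} shows that the system is $(3m,(18qT^3)^m,0)$-local. For blocks of size three we have the following.

\begin{lemma}\label{lem:three}
For every $K$ there is an integer $c$ with the following property. For every integer $L\ge\max\{2,\log_2(qT)\}$, every block upper triangular $K$-state system with blocks of size at most three is $(L^c,2^{L^c},2^{-L})$-local on $[T]$.
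\end{lemma}
\begin{proof}
In this proof $O(1)$ depends only on $K$. Since $L\ge2$, constant factors can be absorbed into $L^{O(1)}$. We prove the following by induction on $j\le K$, for all admissible $L$: if $I$ is $L$-short for all but at most $j$ of the three-state blocks, then the system is $(L^{O(1)},2^{L^{O(1)}},2^{-L})$-local on $I$. The case $j=K$ is the lemma.

Call a three-state block \emph{long} if $I$ is not $L$-short for it. Apply Lemma~\ref{lem:window} to the long blocks, with an integer parameter $L'\ge L$. Apply Lemma~\ref{lem:two} or Lemma~\ref{lem:short} to all other blocks. By \eqref{eq:many}, the system is $(\calS,\Lambda^{(0)},Cj\Lambda^{(0)}2^{-L'/2})$-local on $I$, where $\Lambda^{(0)}=2^{L^{O(1)}}$ does not depend on $L'$. We can therefore choose $L'=L^{O(1)}$ so that the error is at most $2^{-L-1}$.

Each member of $\calS$ consists of $L^{O(1)}$ positions and at most $2j$ intervals, each of which is $L'$-short for some long block. If $j=0$ there are no such intervals, and we are done.

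Let $j\ge1$. Fix $J\subseteq I$, vectors $u,w$, and a set $S$ attaining the maximum in \eqref{eq:local}. Intersect the intervals of $S$ with $J$, and trim them so that they are disjoint and have the same union. Each is now $L'$-short for all but at most $j-1$ of the three-state blocks.

Apply Lemma~\ref{lem:replace} to these intervals one after another. For the $i$th interval, use the induction hypothesis with the least integer $L_i\ge L'$ satisfying
\begin{align*}
K\Lambda^{(i-1)}2^{-L_i}\le2^{-L-1}/(2j),
\end{align*}
where $\Lambda^{(i-1)}$ is the factor accumulated so far. This replaces the interval by $L_i^{O(1)}$ positions and gives $\Lambda^{(i)}=\Lambda^{(i-1)}2^{L_i^{O(1)}}$. There are at most $2K$ steps, so every $L_i$ and every $\log\Lambda^{(i)}$ is $L^{O(1)}$. The new errors add up to at most $2^{-L-1}\|u\|\|w\|$.
\end{proof}

Now let $P$ and $Q$ be HMMs on $G$, with initial laws $\pi$ and $\tilde\pi$. Their direct sum is a block triangular system with $2K$ states and blocks of size at most $\s b$. For $u=(\pi,-\tilde\pi)$ and $w=\mathbf1$, we have $N_{[T],S}(u,w)=\|P_S-Q_S\|_1$ and $\|u\|=2$. This proves \eqref{eq:main}. Together with Lemma~\ref{lem:three}, it shows that in both cases of Theorem~\ref{thm:1},
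\begin{align}
\|P-Q\|_1\le\Lambda\max_{|S|\le d}\|P_S-Q_S\|_1+\eps.\label{eq:ident}
\end{align}

\subsection{Collecting Terms}

We now analyze Procedure~\ref{alg}. By Hoeffding's inequality, $|\hat P(p)-P(p)|\le\xi$ for all patterns with probability at least $1-\delta$. Assume that this event holds.

\emph{Accuracy.} Round each probability vector in the true model to multiples of $1/\s R$, keeping its zeros and moving each entry by less than $1/\s R$. The resulting HMM on $G$ is within $T(K+q)/\s R\le\xi$ of $P$ in $\ell_1$. Its objective value is thus at most $4\s B\xi^2\le\gamma$.

Let $h$ be a prefix of length $t$, and let $g$ be a choice of the remaining parameters. Let $\omega_g(p')\in[0,1]^K$ be the column vector of probabilities that $g$ agrees with $p'$, given its starting state. The HMM $hg$ gives the pattern $pp'$ probability $\alpha_h(p)\omega_g(p')$. Hence
\begin{align*}
\Phi(hg)=\sum_{p'}\Big[\omega_g(p')^\top\Gamma_{d-|p'|}(h)\,\omega_g(p')-2\Psi_{p'}(h)\,\omega_g(p')\Big]+\sum_p\hat P(p)^2,
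\end{align*}
where the last sum runs over all patterns. Replacing $h$ by a prefix whose signature is entrywise within $\gamma$ changes $\Phi(hg)$ by at most $3K^2\s B\gamma$.

Start from the rounded model and make such a replacement by a member of $\calL_t$ for $t=1,\ldots,T$. This shows that the output satisfies $\Phi(Q)\le4K^2\s BT\gamma=\rho^2$. Therefore $|Q(p)-P(p)|\le\rho+\xi\le2\rho$ for every pattern, and $\|P_S-Q_S\|_1\le2\s B\rho=\eps/\Lambda$ whenever $|S|\le d$. By \eqref{eq:ident}, $\|P-Q\|_1\le2\eps$.

\emph{Running time.} Split the true model as $h_*g_*$ at position $t$, and let $\Gamma^*_k(h)=\sum_{|p|\le k}\alpha_{h_*}(p)^\top\alpha_h(p)$. Then $\Psi_{p'}(h)$ is entrywise within $\s B\xi=\gamma/4$ of $\omega_{g_*}(p')^\top\Gamma^*_{d-|p'|}(h)$. So if two prefixes agree within $\gamma/(2K)$ in all entries of all $\Gamma_k$ and $\Gamma_k^*$, their signatures agree within $\gamma$. There are $2K^2(d+1)$ such entries, all in $[0,\s B]$. It follows that
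\begin{align*}
|\calL_t|\le(2K\s B/\gamma+1)^{2K^2(d+1)},\qquad t\ge1.
\end{align*}
The algorithm can abort if this bound is exceeded, which happens only outside the event we assumed. There are at most $(\s R+1)^K$ initial laws, and each prefix has at most $(\s R+1)^{K^2+Kq}$ extensions. Signatures are computed by matrix multiplication. The total time is
\begin{align*}
(K\Lambda\s B/\eps)^{O(K^2d+Kq)}\,\mathrm{polylog}(2/\delta).
\end{align*}
Substituting $d$ and $\Lambda$ here and in the sample size gives Theorem~\ref{thm:1}.\qed

\subsection{Proof of Lemma~\ref{lem:plane}}\label{sec:plane}

Let $J=(0,n]$ with $n\ge1$, the empty case being trivial. We may assume that $T^3\zeta$ is below a small absolute constant, since otherwise $N_J(v,w)\le\|v\|\|w\|$ suffices.

\emph{Step 1: every plane contains a vector that survives.} Let $p,p'$ be the rows of $A_J$ for a pair $i,j$ attaining $\nu(J)$. Then $\sum_{k\ne l}p_kp'_l\ge0.99$. So both rows have mass at least $0.99$, and $\sum_kp_kp_k'\le0.01$. Consequently $\sum_k\min(p_k,p'_k)\le\sqrt{0.03}<0.18$.

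With $U=\{k:p_k\ge p_k'\}$, we get $p(U^c),p'(U)\le0.18$ and $p(U),p'(U^c)\ge0.81$. Hence $\|vA_J\|\ge\|v\|/2$ for all $v$ supported on $\{i,j\}$. Similarly, $\|A_Jw\|\ge\|w\|/2$ for all $w$ that are constant on $U$ and on $U^c$. Two planes in $\mathbb R^3$ share a line. So every plane of row vectors, and every plane of column vectors, contains a unit vector that keeps at least half its norm under $A_J$.

\emph{Step 2: adjusting the planes.} Choose such a unit vector $g\in W$. Put $g_t=A_{(t,n]}g$ and $H_t=\{v:vg_t=0\}$. Then $\frac12\le\|g_t\|\le1$ and $H_{t-1}A_t\subseteq H_t$. Choose such a unit vector $e\in H_0$, and put $e_t=eA_{(0,t]}$. Then $e_t\in H_t$ and $\frac12\le\|e_t\|\le1$.

A functional $\varphi$ of norm at least $1/2$ has a projection onto its kernel that moves each $v$ by at most $2|\varphi(v)|$: take $v\mapsto v-\varphi(v)z$ with $\varphi(z)=1$ and $\|z\|\le2$. Let $\Pi_t$ be this projection onto $H_t$.

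The hypothesis with $R=\emptyset$ gives $|vg_0|\le\zeta\|v\|$ on $V$. Thus $\Pi_0$ maps $V$ bijectively onto $H_0$ and moves each $v$ by at most $2\zeta\|v\|$. The hypothesis therefore holds on $H_0\times W$ with $C\zeta$ in place of $\zeta$. In particular $|e_nw|\le C\zeta\|w\|$ on $W$, and the same argument moves $W$ onto $\{w:e_nw=0\}$, which contains $g$. These moves change every $N_{J,S}(v,w)$ by at most $C\zeta\|v\|\|w\|$. After enlarging $\zeta$ by a constant factor, we may assume that
\begin{align*}
V=H_0,\qquad W=\{w:e_nw=0\}.
\end{align*}

\emph{Step 3: consequences of the hypothesis.} Let $|v|_t$ be the distance from $v$ to the line $\mathbb Re_t$. Choose $f_t\in H_t$ with $\|f_t\|=|f_t|_t=1$. Every $v\in H_t$ can be written as
\begin{align}
v=ye_t+zf_t,\qquad|z|=|v|_t,\qquad|y|\le4\|v\|.\label{eq:coord}
\end{align}
With $\sigma_t=|f_{t-1}A_t|_t$, we have $|vA_t|_t=\sigma_t|v|_{t-1}$ on $H_{t-1}$. Define
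\begin{align*}
\kappa_t=\sum_a|e_{t-1}D_t(a)\Pi_{t-1}|_{t-1},\qquad\ell_t=2\sum_a|f_{t-1}D_t(a)g_{t-1}|,
\end{align*}
and let $\beta_0=1$ and $\beta_t=\sigma_t\max(\beta_{t-1},\kappa_t)$. Thus $\kappa_t$ measures how much an emission moves $e_{t-1}$ towards $f_{t-1}$, and $\ell_t$ bounds how much it moves $f_{t-1}$ out of $H_{t-1}$. The hypothesis gives
\begin{align}
\sum_a|e_{t-1}D_t(a)g_{t-1}|=N_{J,\{t\}}(e,g)\le\zeta.\label{eq:one}
\end{align}
We claim that
\begin{align}
\beta_r\ell_{r+1}\le22\zeta\quad(0\le r<n),\qquad\beta_n\le3\zeta.\label{eq:two}
\end{align}

Unfolding the recursion shows that $\beta_r=\sum_a|v_a|_r$ for a family $(v_a)$ in $H_r$. The family is either the single vector $f_0A_{(0,r]}$, or $v_a=e_{s-1}D_s(a)\Pi_{s-1}A_{(s-1,r]}$ for some $s\le r$. In the second case, deleting $\Pi_{s-1}$ changes the family by at most $2\zeta$ in total norm, by \eqref{eq:one}. In both cases $\sum_a\|v_a\|\le2$. Write $v_a=y_ae_r+z_af_r$, so that $\sum_a|z_a|=\beta_r$ and $\sum_a|y_a|\le8$.

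If $r<n$, the hypothesis with $R=\{r+1\}$ or $R=\{s,r+1\}$ gives $\sum_{a,a'}|v_aD_{r+1}(a')g_r|\le3\zeta$. With \eqref{eq:one}, this yields $\beta_r\ell_{r+1}/2\le3\zeta+8\zeta$. If $r=n$, duality provides $w\in W$ with $\|w\|=f_nw=1$. The hypothesis then gives $\beta_n=\sum_a|v_aw|\le3\zeta$. This proves \eqref{eq:two}.

\emph{Step 4: following the forward vectors.} Fix a unit vector $v\in H_0$. We construct approximations $\tilde v_x\in H_t$ to $vM_{(0,t]}(x)$, starting from $\tilde v_\emptyset=v$. Given $\tilde v_x=y_xe_{t-1}+z_xf_{t-1}$, set
\begin{align*}
\tilde v_{xa}=\begin{cases}\tilde v_xD_t(a)\Pi_{t-1}A_t,&\text{if }\ell_t\le1/n,\\y_xe_{t-1}D_t(a)\Pi_{t-1}A_t,&\text{otherwise.}\end{cases}
\end{align*}
Let $E_t=\sum_{x\in\Sigma^t}\|vM_{(0,t]}(x)-\tilde v_x\|$ and $m_t=\sum_{x\in\Sigma^t}|\tilde v_x|_t$. Then $E_0=0$ and $m_0\le1$.

Suppose $E_{t-1}\le1$. Then $\sum_x\|\tilde v_x\|\le2$, and $\sum_x|y_x|\le8$ by \eqref{eq:coord}. Since $\sum_a\|f_{t-1}D_t(a)\Pi_{t-1}\|\le1+\ell_t$, in both cases
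\begin{align}
m_t\le\sigma_t\big((1+1/n)m_{t-1}+8\kappa_t\big).\label{eq:m}
\end{align}
The parts $y_xe_{t-1}$ create a new error of at most $16\zeta$, by \eqref{eq:one}. The parts $z_xf_{t-1}$ create at most $\ell_tm_{t-1}$ in the first case, and at most $m_{t-1}\le n\ell_tm_{t-1}$ in the second. Old errors do not grow, so
\begin{align}
E_t\le E_{t-1}+16\zeta+n\ell_tm_{t-1}.\label{eq:E}
\end{align}
Induction using \eqref{eq:two}, \eqref{eq:m} and \eqref{eq:E} now gives, for all $t\le n$,
\begin{align*}
m_t\le(1+1/n)^t(1+8t)\beta_t\le27n\beta_t,\qquad E_t\le610\,t\,n^2\zeta\le1.
\end{align*}
Every $w\in W$ annihilates $e_n$, so $|\tilde v_xw|\le|\tilde v_x|_n\|w\|$. We conclude that
\begin{align*}
N_J(v,w)\le(E_n+m_n)\|w\|\le(610n^3+81n)\zeta\|w\|,
\end{align*}
which proves the lemma.\qed

\section{Proof of Theorem~\ref{thm:2}}\label{app:B}

For distinct states $i,j$, let $E_{ij}(\lambda)$ be the stochastic matrix that sends $i$ to $j$ with probability $\lambda$ and otherwise changes nothing. We first show that enough of these moves are available in any component.

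\begin{lemma}\label{lem:moves}
Suppose $G$ has all self-loops. Consider a component with $m\ge3$ states, and let $r=\min(m,4)$. We can label $r$ of its states by $\mathbb Z_r$ so that, on the labeled states, each $E_{i,i+1}(\lambda)$ acts as a product of $O_K(1)$ stochastic matrices supported on $G$. These matrices fix all states outside the component.
\end{lemma}
\begin{proof}
If the component has a simple directed cycle of length at least $r$, label $r$ consecutive vertices on it. Mass is moved from the last label to the first by passing it along the unlabeled part of the cycle.

Otherwise, consider the group generated by the rotations along the simple cycles of the component. Each rotation is a permutation matrix supported on $G$. The group is transitive on the component, because each of its edges lies on a cycle.

If $m=3$, the generators are transpositions, so the group is the full symmetric group. If $m\ge4$, each generator moves at most three points, so it cannot map a block of imprimitivity of size at least two to a different block. The group is therefore primitive. By Jordan's theorem, a primitive group containing a transposition or a $3$-cycle contains the alternating group \cite[Section~3.3]{DM}.

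In both cases the group is $2$-transitive. Hence every $E_{ij}(\lambda)$ within the component is conjugate, by an element of the group, to a move along an edge.
\end{proof}

Choose $n=\Omega_K(T)$ equally spaced \emph{designated} positions, far enough apart that any four of these moves can be made before each of them. All other positions emit a fixed symbol, and all unused transitions are the identity. Identify two symbols with $\pm1$. For nonempty $S\subseteq[n]$, let $P^{S,\lambda}$ be the law under which the designated symbols have distribution
\begin{align*}
2^{-n}\Big(1+\lambda\prod_{i\in S}y_i\Big),\qquad y\in\{\pm1\}^n.
\end{align*}

\subsection{Two Components of Size Three}

We realize $P^{S,2^{1-k}}$ for every $S$ of size $k\ge3$. Designated positions outside $S$ emit uniform signs. In one component, rename the labels of Lemma~\ref{lem:moves} as $0,+1,-1$, in this cyclic order. Let
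\begin{align*}
B=E_{0,+1}(1/2)\,E_{-1,0}(1)\,E_{+1,-1}(1/2).
\end{align*}
From state $z$, this matrix moves to each of $\pm1$ with probability $(1+z)/4$, and otherwise to $0$. Acting on functions of the state, it satisfies
\begin{align}
B1=1,\qquad Bz=0,\qquad Bz^2=(1+z)/2.\label{eq:B}
\end{align}
Start in state $0$, and apply $B$ before each of the first $k-1$ positions of $S$ but not before the last. At each position of $S$, state $z$ emits a sign with mean $z$. Call these signs $Y_1,\ldots,Y_k$.

We compute $\mathbb E\prod_{j\in R}Y_j$ for nonempty $R\subseteq[k]$, going backwards with \eqref{eq:B}. If $R$ does not contain both $k-1$ and $k$, its largest element produces the function $z$, which $B$ annihilates. If it contains both, we obtain $Bz^2=(1+z)/2$. From a multiple of $1+z$, a position in $R$ leads to $B(z+z^2)=(1+z)/2$, and a position outside $R$ leads to $B(1+z)=1$. Once the function is constant, any further position in $R$ gives zero. Thus the moment is $2^{1-|R|}$ if $R=\{j,\ldots,k\}$ for some $j<k$, and it is zero otherwise.

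Run the same construction in the second component, with $Y_1$ and $Y_k$ negated. This negates the moments with $j\ge2$ and preserves the one with $j=1$. Start in each component with probability $1/2$. Only the moment of the full set survives, so the law is $P^{S,2^{1-k}}$.

\subsection{A Component of Size At Least Four}

We realize $P^{S,1/2}$ for every $S\ni n$, following \cite{Kearns94,MR}. Start in state $0$. Before each designated position in $S\setminus\{n\}$, apply $E_{01}(1/2)E_{23}(1/2)$. Emit $+1$ in states $0,2$ and $-1$ in states $1,3$. Then apply $E_{12}(1)E_{30}(1)$. The emitted sign is uniform given the past, and the state switches between $0$ and $2$ exactly when that sign is $-1$.

Designated positions outside $S$ emit uniform signs. The last designated position emits a sign with mean $1/2$ in state $0$ and mean $-1/2$ in state $2$. The resulting law is $P^{S,1/2}$.

\subsection{Counting Queries}

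Let $\calF$ be either of the two families of sets $S$, with its value of $\lambda$. Let $P^0$ be the law with uniform designated signs. For a query $\phi$, we have $\mathbb E_{P^{S,\lambda}}\phi-\mathbb E_{P^0}\phi=\lambda\hat\phi(S)$, where $\hat\phi(S)$ is a Fourier coefficient in the designated signs. By Parseval's identity, this exceeds $\tau$ in absolute value for at most $\tau^{-2}$ sets $S$.

Let the oracle answer $\mathbb E_{P^0}\phi$ whenever that answer is legal, and fix the learner's random bits. For all but $\s Q\tau^{-2}$ sets $S$, the learner receives the same answers and returns the same hypothesis. Distinct laws $P^{S,\lambda}$ are at total variation distance $\lambda/2$. So if $\eps<\lambda/4$, that hypothesis is correct for at most one $S$. Averaging over $S\in\calF$ and the random bits gives
\begin{align*}
\s Q\tau^{-2}+1\ge\tfrac23|\calF|.
\end{align*}
For the first part, take $k=\lfloor\log_2T\rfloor-2$. Then $\lambda/4=2^{-k-1}>1/T$ and $|\calF|=\binom nk=T^{\Omega(\log T)}$. For the second part, $\lambda/4=1/8>1/10$ and $|\calF|=2^{n-1}$.\qed

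\end{appendices}
\end{document}
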